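\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cov}{\mathrm{Cov}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf Simultaneously minimax robust learning from weakly dependent data with symmetric errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
When the regression errors are symmetric, the absolute, Huber and squared losses have the same target predictor. We ask whether one estimator can be optimal for all of them when the error law is otherwise unknown and need not have a density. We construct a deep neural network estimator that does not depend on the loss and is minimax, up to logarithmic factors, for every even convex loss whose derivative is concave beyond a fixed point. The observations may be strongly mixing or $\psi$-weakly dependent. The minimax rate is an explicit function of the modulus of continuity of the derivative of the loss. For the absolute loss, an $s$-H\"older target on $[0,1]^d$ and an output with a moment of order $r>0$, its exponent is $\min\{\frac sd,\frac{2s}{2s+d},\frac{r+1}{r+2}\}$. Thus symmetry gives rates faster than $n^{-1/2}$ without any margin condition. In contrast, empirical risk minimization over sparse networks, with any of the three losses, cannot improve on the exponent $\frac{s}{2s+d}$ for the excess absolute risk.

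\section{Introduction}

Deep neural network (DNN) estimators trained with a robust loss are known to be nearly minimax when the risk is locally quadratic. For the absolute and quantile losses, this is obtained by bounding the conditional density of the error from above, and from below near the quantile; see \cite{padilla} for independent data and \cite{ockegna} for dependent data. For general losses, a Bernstein condition and a quadratic upper bound on the risk play the same role \cite{alquier}. With symmetric errors having a bounded conditional first moment, the Huber estimator has a nearly optimal squared error \cite{fan}. We refer to \cite{ding,li} for recent results on this error under heavy tails.

\medskip

We consider a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a stationary process $Z_i=(X_i,Y_i)$, $i\in\Z$, with values in $\mathcal Z=[0,1]^d\times\R$, such that
\begin{equation}\label{model}
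Y_i=h^*(X_i)+\epsilon_i ,
\end{equation}
where $\epsilon_0$ is symmetric given $X_0$. For an even convex function $\rho$, the risk of a predictor $h$ is $R_\rho(h)=\E\rho(h(X_0)-Y_0)$. We define its excess risk by
\begin{equation}\label{excess}
\mathcal E_\rho(h)=\E\big[\Lambda_{h(X_0)-h^*(X_0)}(\epsilon_0)\big],\qquad \Lambda_u(e)=\tfrac12\rho(e+u)+\tfrac12\rho(e-u)-\rho(e)\ge0 .
\end{equation}
By symmetry, $\mathcal E_\rho(h)=R_\rho(h)-R_\rho(h^*)$ whenever $R_\rho(h^*)<\infty$. The form (\ref{excess}) also makes sense for errors without moments. In particular, $h^*$ is a target predictor for all these losses.

\medskip

Kengne and Wade \cite{kw} study empirical risk minimization (ERM) over sparse networks with a Lipschitz loss. As in \cite{shen}, no density assumption is made, and the output only has a moment of order $r>1$. For an $s$-H\"older target and mixing coefficients of order $\exp(-cj^\gamma)$, they state an excess risk bound with exponent $\frac{s}{s+d}(1-\frac1r)\frac{\gamma}{\gamma+1}$, and they give another bound under $\psi$-weak dependence. In their simulations the errors are symmetric. They train networks with the absolute, Huber and squared losses, note that the target is the same, and evaluate each network with both the absolute and the squared prediction error. This suggests the following question.
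\begin{quote}
\emph{Can one predictor, trained once, have the minimax excess risk for all these losses, if the errors are only assumed to be symmetric and to have a moment?}
\end{quote}
The results recalled above do not settle it. If the error has an atom at zero, the excess absolute risk is of the order of the $L_1$ distance to $h^*$. A squared error of order $n^{-2s/(2s+d)}$ then only yields $n^{-s/(2s+d)}$. If the error has little mass near zero, the Bernstein condition for the absolute loss fails.

\medskip

We answer the question positively and identify the rates.
\begin{enumerate}
\item For a class of even convex losses containing the usual ones, we compute the minimax excess risk from the modulus of continuity of $\rho'$. A single DNN estimator attains it for the whole class, up to logarithmic factors and with constants that do not depend on the loss (Theorems \ref{upper} and \ref{lower}). The two dependence conditions of \cite{kw} do not affect the exponents.
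\item For $\rho(e)=|e|^\nu$ with $1\le\nu\le2$, the minimax exponent is
\[
\min\Big\{\frac{\nu s}{d},\ \frac{2s}{2s+d},\ 1-\frac{\nu}{r+2}\Big\},\qquad r>0
\]
(Corollary \ref{rates}). For independent and identically distributed (i.i.d.) data, the bounds match up to constants, except in two boundary cases. The last term disappears when the error is independent of the input, which covers Cauchy errors.
\item ERM over the networks of \cite{kw} does not attain this rate for $\nu=1$. Whether it is trained with the absolute, Huber or squared loss, its worst-case exponent is at most $s/(2s+d)$ (Theorem \ref{erm}). For $s\ge d/2$ and independent errors, this is half the minimax exponent.
\end{enumerate}

Predictors that serve many losses are called omnipredictors \cite{omni}; see \cite{omnireg} for regression and \cite{okoroafor} for sample complexity. These works assume no model and allow a post-processing that depends on the loss. Loss-dependent guarantees for proper losses in online forecasting have been obtained in \cite{liu,ucal}. Adaptation to an unknown error law has been studied in \cite{baraud,compton}, for the estimation error and under shape assumptions on the error density. To our knowledge, the minimax excess risk under symmetry alone was not known, even for the absolute loss.

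Our estimator makes the residuals as symmetric as possible at every scale. Minimizing a statistic of asymmetry goes back to \cite{schuster} for a location parameter, and multiscale checks of residuals are used in \cite{davies,dumbgen}. The idea of combining a median with a second location estimator appears in \cite{pensia}. The proofs also use offset Rademacher processes \cite{liang} and the blocking technique \cite{yu}.

\medskip

Section \ref{sec:not} introduces the assumptions and the networks. The estimator and the minimax bounds are given in Section \ref{sec:main}. Section \ref{sec:reg} treats the usual losses, ERM and autoregression, and Section \ref{sec:proofs} contains the proofs.

\section{Notations, assumptions and feedforward neural networks}\label{sec:not}
\subsection{Notations and assumptions}

Euclidean spaces carry the $\ell_1$ norm. For $s>0$, we denote by $\mathcal C^s$ the set of functions $h:[0,1]^d\to\R$ with
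\[
\sum_{|\alpha|\le\lfloor s\rfloor}\|\partial^\alpha h\|_\infty+\sum_{|\alpha|=\lfloor s\rfloor}\sup_{x\ne x'}\frac{|\partial^\alpha h(x)-\partial^\alpha h(x')|}{\|x-x'\|^{s-\lfloor s\rfloor}}\le1 .
\]
Any other radius reduces to this one by a change of the unit of $Y$. We set $p=d/s$. By \cite{kt}, for $0<\delta\le1$ there is a $\delta$-net $\mathcal N(\delta)\subset\mathcal C^s$ of $\mathcal C^s$ in sup-norm with
\begin{equation}\label{entropy}
\log|\mathcal N(\delta)|\le C(s,d)\,\delta^{-p}.
\end{equation}
For an even convex $\rho:\R\to\R$, let $\rho'$ be the mean of its left and right derivatives. It is odd and nondecreasing. Its modulus of continuity
\[
\omega_\rho(w)=\sup_{e\in\R}\{\rho'(e+w)-\rho'(e)\},\qquad w>0,
\]
is nondecreasing and subadditive. It need not tend to zero with $w$. Finally,
\[
\tau(x)=\inf\{v\ge0:\ \Pb(|\epsilon_0|\le v\mid X_0=x)\ge1/2\}
\]
is the conditional median of the absolute error. We use the following assumptions.

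\begin{itemize}
\item[\textbf{(A1)}] The activation function $\sigma$ is piecewise linear or locally quadratic in the sense of \cite{ohn}. An example is the ReLU, $\sigma(x)=\max(x,0)$.
\item[\textbf{(A2)}] For a fixed $A\ge0$, the loss belongs to the class $\mathcal L_A$ of nonconstant even convex functions $\rho$ such that $\rho'$ is concave on $(A,\infty)$.
\item[\textbf{(A3)}] There are $\overline\alpha,c_*,\gamma>0$ such that
\[
\big|\cov\big(g_1(Z_{i_1},\dots,Z_{i_k}),g_2(Z_i)\big)\big|\le\overline\alpha\,k\exp\big(-c_*(i-i_k)^\gamma\big)
\]
for all $i_1<\dots<i_k<i$ and all $1$-Lipschitz functions $g_1,g_2$ with values in $[-1,1]$.
\item[\textbf{(A4)}] The pairs $(X_0,\epsilon_0)$ and $(X_0,-\epsilon_0)$ have the same law.
\item[\textbf{(A5)}] There are $r>0$ and $M\ge1$ such that $\Pb(\tau(X_0)>Mv)\le v^{-r}$ for all $v\ge1$.
\end{itemize}

The class $\mathcal L_A$ contains $|e|^\nu$ for $1\le\nu\le2$, all Huber losses, $\log\cosh e$, the insensitive losses $(|e|-a)_+$ with $0\le a\le A$, and their positive combinations. It imposes nothing but evenness and convexity on $[-A,A]$.

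Assumption \textbf{(A3)} covers both dependence conditions of \cite{kw}. Under strong mixing the covariance is at most $4\alpha(i-i_k)$, so it suffices that $\alpha(j)=O(\exp(-c_*j^\gamma))$. Under $\theta$-, $\eta$-, $\kappa$- or $\lambda$-weak dependence (see \cite{doukhan,kw}) with coefficients $\varepsilon(j)$, it is at most $3k\,\varepsilon(i-i_k)$. The condition of \cite{kw} is $\sum_j(j+1)^l\varepsilon(j)\le L_1L_2^l(l!)^\mu$ for all $l\ge0$, where one may assume $L_2,\mu>0$. The choice $l=\lfloor((j+1)/(\mathrm eL_2))^{1/\mu}\rfloor$ gives $\varepsilon(j)\le L_1\exp(-l)$, hence \textbf{(A3)} with $\gamma=1/\mu$.

Assumption \textbf{(A4)} concerns the marginal law only, so the signs of the errors may be dependent over time. Since $\Pb(\tau(X_0)>v)\le2\Pb(|\epsilon_0|>v)$, assumption \textbf{(A5)} follows from $\E|Y_0|^r<\infty$. The law of $X_0$ is arbitrary, and the conditional law of the error may vary with $x$ in any measurable way.

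\subsection{Feedforward neural networks}

A network of depth $L$ is a map $h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$ from $[0,1]^d$ to $\R$, where the $A_k$ are affine and $\sigma$ acts on each coordinate. As in \cite{kw}, $\mathcal H_\sigma(L,N,B,F,S)$ is the class of networks with depth at most $L$, width at most $N$, parameters bounded by $B$, sup-norm at most $F$, and at most $S$ nonzero parameters.

Under \textbf{(A1)}, Theorem 1 of \cite{ohn} approximates each function of $\mathcal C^s$ within $\delta\le1/8$ in sup-norm by a network with
\begin{equation}\label{arch}
L=L_0\log(1/\delta),\quad N=N_0\delta^{-p},\quad S=S_0\delta^{-p}\log(1/\delta),\quad B=B_0\delta^{-4(p+1)},
\end{equation}
where the constants depend only on $s,d,\sigma$. Apply this with accuracy $\delta/3$ to each element of $\mathcal N(\delta/3)$, and divide the output layer by $1+\delta/3$. After enlarging the constants in (\ref{arch}), we obtain a finite set
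\[
\mathcal G(\delta)\subset\mathcal H_\sigma(L,N,B,1,S)
\]
whose Hausdorff distance to $\mathcal C^s$ in sup-norm is at most $\delta$.

\section{Excess risk bounds for the DNN estimator}\label{sec:main}

Set $\pi(w)=\min(1,w^{-r})$. The rate associated with the loss $\rho$ is
\begin{equation}\label{rate}
\Delta_n(\rho)=\sup_{n^{-s/d}\le w\le n^{1/(r+2)}}\Delta_n(\rho,w),\qquad
\Delta_n(\rho,w)=\pi(w)\,\frac{\omega_\rho(w)}{w}\Big(\frac{w^2}{n\pi(w)}\Big)^{\frac{2s}{2s+d}} .
\end{equation}
Here $w$ should be read as a noise level, and $\pi(w)$ as the proportion of the inputs at which \textbf{(A5)} allows this level. The ratio $\omega_\rho(w)/w$ is the largest curvature of the loss at scale $w$. The last factor is the classical squared error for $n\pi(w)$ observations with noise level $w$.

\medskip

We now define the estimator. Let $q=\lceil(\log n)^{2/\gamma}\rceil$; for i.i.d.\ data we take $q=1$. Let $m=\lfloor n/q\rfloor$, assumed to be at least $2$, and let $P_n$ be the empirical measure of $Z_1,\dots,Z_{mq}$. For $0\le j\le J=\lfloor p^{-1}\log_2m\rfloor$, set $t_j=2^{-j}$ and $D_j=t_j^{-p}$. Define $w_j>0$ by
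\begin{equation}\label{wj}
w_j^2/\pi(w_j)=m\,t_j^{2+p},
\end{equation}
and set
\[
\pi_j=\pi(w_j),\quad\theta_j=\frac{t_j}{w_j},\quad\eta_j=\pi_j\theta_j,\quad v_j=\max\Big(w_j,\frac1{D_j}\Big),\quad K_j=\Big\lceil3M+\frac{A+3}{v_j}\Big\rceil .
\]
Level $j$ is designed to detect errors $|h-h^*|$ of size $t_j$. It uses two families of functions.
\begin{itemize}
\item \emph{Weights.} Let $\Upsilon$ be the continuous function equal to $1$ on $[3/4,9/4]$, equal to $0$ outside $(1/2,5/2)$, and linear on the two remaining intervals. Set
\[
\mathcal A_j=\big\{\Upsilon\big((g-g')/t_j\big):\ g,g'\in\mathcal N(t_j/16)\big\}.
\]
\item \emph{Scores.} Let $\Gamma_j$ be the set of odd, $(1/t_j)$-Lipschitz functions $\chi:\R\to[-1,1]$ that are constant on $[K_jv_j,\infty)$ and have total variation at most $1$ on each interval $[(k-1)v_j,kv_j]$, $1\le k\le K_j$.
\end{itemize}
With $c_0=1/(192M)$, the asymmetry of the residuals of $h$ at level $j$ is
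\begin{equation}\label{Tj}
T_j(h)=\max_{a\in\mathcal A_j}\ \sup_{\chi\in\Gamma_j}\ P_n\Big[a(X)\big\{\chi(h(X)-Y)-c_0\theta_j\big\}\Big].
\end{equation}
It is nonnegative because $0\in\mathcal A_j$. The estimator is
\begin{equation}\label{est}
\widehat h_n\in\argmin_{h\in\mathcal G(\delta_m)}\ \max_{0\le j\le J}\frac{T_j(h)}{\eta_j},\qquad\delta_m=\tfrac18\,m^{-\max(1,s/d)},
\end{equation}
with ties broken in a fixed order. It does not depend on $\rho$.

\begin{thm}\label{upper}
Assume \textbf{(A1)}, \textbf{(A3)}--\textbf{(A5)} and $h^*\in\mathcal C^s$. There is a constant $C$, depending only on $s,d,r,M,A,\overline\alpha,c_*,\gamma$, such that for every $\rho\in\mathcal L_A$,
\begin{equation}\label{mainbound}
\E\big[\mathcal E_\rho(\widehat h_n)\big]\le C\Big(\Delta_m(\rho,1)+\sum_{j=0}^J\Delta_m(\rho,w_j)\Big).
\end{equation}
Consequently, with another such constant, $\E[\mathcal E_\rho(\widehat h_n)]\le C\,q\,(\log n)\,\Delta_n(\rho)$.
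\end{thm}

The next result shows that knowing the loss in advance does not give a better rate.

\begin{thm}\label{lower}
Let $M\ge A+3$. There is $c=c(s,d)>0$ such that for every $\rho\in\mathcal L_A$, every $n\ge1$ and every estimator $\widetilde h_n$,
\[
\sup\E\big[\mathcal E_\rho(\widetilde h_n)\big]\ge c\,\Delta_n(\rho).
\]
The supremum is over the i.i.d.\ models (\ref{model}) with $h^*\in\mathcal C^s$ that satisfy \textbf{(A4)} and \textbf{(A5)}. It may be further restricted to $\E|Y_0|^r\le M'$, for a constant $M'=M'(A,r)$.
\end{thm}

\begin{rmrk}
The estimator (\ref{est}) depends on $s,r,M,A,\gamma$ and requires an exhaustive search. We claim neither adaptivity to these parameters nor computational efficiency. The networks enter Theorem \ref{upper} only through their approximation property.
\end{rmrk}

\section{Robust nonparametric regression}\label{sec:reg}

We first make the rate explicit for the usual losses.

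\begin{cor}\label{rates}
Let $\rho\in\mathcal L_A$ satisfy $\omega_\rho(w)\asymp w^{\nu_0-1}$ on $(0,1]$ and $\omega_\rho(w)\asymp w^{\nu_1-1}$ on $[1,\infty)$. Then $\Delta_n(\rho)\asymp n^{-\beta_\rho}$, where
\begin{equation}\label{exponent}
\beta_\rho=\min\Big\{\frac{\nu_0s}{d},\ \frac{2s}{2s+d},\ 1-\frac{\nu_1}{r+2}\Big\}.
\end{equation}
If the middle term differs from the other two, then $\E[\mathcal E_\rho(\widehat h_n)]=O(m^{-\beta_\rho})$ under the assumptions of Theorem \ref{upper}. For i.i.d.\ data and $M\ge A+3$, the minimax excess risk is then of exact order $n^{-\beta_\rho}$.
\end{cor}

For $|e|^\nu$ we have $\omega_\rho(w)=2\nu(w/2)^{\nu-1}$. For the Huber loss with parameter $\delta$ we have $\omega_\rho(w)=\min(w,2\delta)$, and for the insensitive losses $1\le\omega_\rho\le2$. The same estimator therefore attains all the exponents below.
\begin{center}
\renewcommand{\arraystretch}{1.5}
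\begin{tabular}{lcc}
\hline
Loss & $(\nu_0,\nu_1)$ & Minimax exponent\\
\hline
Absolute, insensitive & $(1,1)$ & $\min\{\frac sd,\frac{2s}{2s+d},\frac{r+1}{r+2}\}$\\
Huber & $(2,1)$ & $\min\{\frac{2s}{2s+d},\frac{r+1}{r+2}\}$\\
Squared & $(2,2)$ & $\min\{\frac{2s}{2s+d},\frac{r}{r+2}\}$\\
\hline
\end{tabular}
\end{center}
For the Lipschitz losses of the first two rows, the exponent is always strictly larger than $\frac{s}{s+d}(1-\frac1r)$, hence than both exponents stated in \cite{kw}. Those statements, however, do not assume symmetry or convexity.

\begin{rmrk}[Independent errors]\label{indep}
Suppose that $\epsilon_0$ is symmetric and independent of $X_0$, and that $M\ge1$ bounds the median of $|\epsilon_0|$. Then \textbf{(A5)} holds for every $r$, and we choose $r>4s/d$. For $w\ge1$, the inequality $\omega_\rho(w)\le2w\,\omega_\rho(1)$ gives
\[
\Delta_n(\rho,w)\le2w^{(4s-rd)/(2s+d)}\Delta_n(\rho,1).
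\]
So only $w\le1$ matters in (\ref{rate}). For such $w$, the models in the proof of Theorem \ref{lower} have independent errors. The minimax exponent for independent errors is thus (\ref{exponent}) without its last term. In particular, for $s>d/2$ the excess absolute risk of $\widehat h_n$ is $O(m^{-2s/(2s+d)})$, uniformly over all these laws, whether they are discrete, singular or heavy-tailed.
\end{rmrk}

\begin{rmrk}[Symmetry and convexity are needed]
The following two-point arguments use a constant input and show that the rate $n^{-1/2}$ cannot be improved if either assumption is removed.
\begin{enumerate}
\item Let $Y_0\in\{0,1\}$ with $\Pb(Y_0=1)=\frac12\pm\frac1{8\sqrt n}$. The excess absolute risks of any prediction under the two laws sum to at least $1/(4\sqrt n)$. The two samples are at total variation distance at most $1/2$.
\item Let $t=1/(2\sqrt n)$. For $h^*\in\{0,t\}$, let $Y_0$ take the values $y\in2t\Z$ with probabilities proportional to $\exp(-(y-h^*)^2/2)$. Both errors are symmetric. The two Kullback--Leibler divergences between these laws sum to $t^2$, so the samples are again at distance at most $1/2$. The even $1$-Lipschitz loss $\mathrm{dist}(\cdot,h^*+2t\Z)$ has risk zero at $h^*$. The corresponding excess risks of a prediction $z$ are $\mathrm{dist}(z,2t\Z)$ and $\mathrm{dist}(z,t+2t\Z)$, which sum to $t$. Hence no estimator has rate $o(n^{-1/2})$ uniformly over even Lipschitz losses.
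\end{enumerate}
\end{rmrk}

We now turn to ERM. For large $n$, the conditions of the next theorem include the architectures of \cite[Theorem 3.1]{kw}, with $b=5$.

\begin{thm}\label{erm}
Let $\sigma$ be the ReLU, $b\ge1$ and $n\ge3$. Assume that
\[
1\le L\le(\log n)^b,\qquad2\le N\le B\le n^b,\qquad3N\le S\le N(\log n)^b,\qquad F\ge1 .
\]
Let $\widetilde h_n$ be any minimizer over $\mathcal H_\sigma(L,N,B,F,S)$ of the empirical absolute risk, squared risk, or Huber risk with parameter $\delta\ge1$. Then, for some $c=c(s,d,b)>0$,
\[
\sup\E\big[\mathcal E_{|\cdot|}(\widetilde h_n)\big]\ge c\,\big(n(\log n)^{2b+1}\big)^{-\frac{s}{2s+d}} .
\]
The supremum is over the i.i.d.\ models (\ref{model}) with $h^*\in\mathcal C^s$ and $\epsilon_0$ symmetric, independent of $X_0$ and bounded by $1/2$.
\end{thm}

\begin{rmrk}
The bound in \cite[Theorem 3.1]{kw} (arXiv version of May 2024) is uniform over these models, and its exponent exceeds $s/(2s+d)$ for large $r$ and $\gamma$. By Theorem \ref{erm}, it needs an additional assumption. Its proof applies the inequality $\E g^2\le\|g\|_\infty\E g$ to a difference of losses $g$. Since $g$ can change sign, this step amounts to a Bernstein condition. Our proofs use no result of \cite{kw}.
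\end{rmrk}

\subsection*{Application to autoregressive models}

Consider $Y_i=f(X_i)+\epsilon_i$ with $X_i=(Y_{i-1},\dots,Y_{i-d})$, where the innovations are i.i.d., symmetric and independent of the past. Assume that the process is stationary and geometrically strongly mixing, and that $f$ is $s$-H\"older on bounded sets, with known bounds.

Fix a cube $Q$ and an affine bijection $\mathcal T$ from $Q$ onto $[0,1/2]^d$. Replace $Z_i$ by $(\mathcal TX_i,\lambda Y_i)$ if $X_i\in Q$, and by $((1,\dots,1),0)$ otherwise. This preserves strong mixing and symmetry. The new target is $\lambda f\circ\mathcal T^{-1}$ times a smooth cutoff, and it belongs to $\mathcal C^s$ for small $\lambda>0$. The conditional median of the absolute error is bounded. So the upper bounds of Remark \ref{indep} hold for the excess prediction risk restricted to $\{X_0\in Q\}$. We do not treat the risk on the whole of $\R^d$.

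\section{Proofs of the main results}\label{sec:proofs}

The constants $C,c>0$ may change from line to line. Except in the proof of Corollary \ref{rates}, they do not depend on $\rho$. We write $\omega=\omega_\rho$, and $P$ denotes the law of $Z_0$. We have
\begin{equation}\label{Lambda}
\Lambda_u(e)=\frac12\int_0^{|u|}\{\rho'(e+y)-\rho'(e-y)\}\,dy .
\end{equation}
Thus $\Lambda_u(e)$ is even in $e$, nondecreasing in $|u|$, and at most $|u|\,\omega(|u|)$.

\subsection{Proof of Theorem \ref{upper}}

The definitions and (\ref{entropy}) give, for $0\le j\le J$,
\begin{gather}
m^{-1/p}\le t_j\le w_j\le m^{1/(r+2)},\qquad m\theta_j\eta_j=D_j,\qquad D_j/m\le\eta_j\le\pi_j,\label{facts1}\\
t_j\eta_j\,\omega(w_j)=\Delta_m(\rho,w_j),\qquad K_j+\log|\mathcal A_j|\le CD_j,\qquad\delta_m\le\min(t_j/8,\ t_j\eta_j).\label{facts2}
\end{gather}
For $t_j\le w_j$, note that $w_j^2=t_j^2\cdot mt_j^p\ge t_j^2$ when $w_j\le1$. For the last inequality, note that $t_j\eta_j\ge t_j^{1-p}/m\ge m^{-\max(1,1/p)}$.

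Define the even functions
\[
\zeta_j(e)=\frac{\Lambda_{2t_j}(e)}{4t_j\,\omega(v_j)},\qquad\xi_j(e)=\min\Big\{1,\Big(2-\frac{|e|}{Mw_j}\Big)_+\Big\}.
\]
Since $\omega(2t_j)\le2\omega(v_j)$ and $|\frac{d}{de}\Lambda_{2t_j}(e)|\le\omega(2t_j)/2$ almost everywhere, $\zeta_j$ takes values in $[0,1]$ and is $(1/t_j)$-Lipschitz. The same is true of $\xi_j$. Writing $a\zeta_j$ for $a(X)\zeta_j(\epsilon)$, and similarly for $\xi_j$, set
\[
\Xi=\max_{0\le j\le J}\frac{T_j(h^*)}{\eta_j},\qquad U_j=\max_{a\in\mathcal A_j}\big\{P[a\zeta_j]-2P_n[a\zeta_j]\big\},\qquad V_j=\max_{a\in\mathcal A_j}P_n\big[a(1-4\xi_j)\big].
\]
The variable $V_j$ is only used when $w_j>1$. In Steps 1 and 2 we prove that
\begin{equation}\label{stoch}
\E\,\Xi\le C,\qquad\E U_j\le C\eta_j,\qquad\E V_j\le C\pi_j\quad\text{if }w_j>1 .
\end{equation}

\medskip
\noindent\textbf{Step 1: Proof of (\ref{stoch}) for $m$ i.i.d.\ observations.}
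Condition on $(X_i,|\epsilon_i|)_{i\le m}$. By \textbf{(A4)}, the signs of the nonzero errors are then independent Rademacher variables.

Fix $j$ and $a\in\mathcal A_j$, and write $a_i=a(X_i)$. Split $(0,\infty)$ into the intervals $I_k=((k-1)v_j,kv_j]$, $1\le k\le K_j$, and $I_{K_j+1}=(K_jv_j,\infty)$. Order the indices with $|\epsilon_i|\in I_k$ by increasing $|\epsilon_i|$, breaking ties by the index. Let $G_k$ be the largest absolute partial sum of the terms $a_i\,\mathrm{sign}(\epsilon_i)$ in this order.

Each $\chi\in\Gamma_j$ is odd, bounded by $1$, and has variation at most $1$ on $I_k$. Summation by parts therefore gives
\[
\sup_{\chi\in\Gamma_j}\sum_{i=1}^ma_i\{\chi(-\epsilon_i)-c_0\theta_j\}\le\sum_{k=1}^{K_j+1}\Big(2G_k-c_0\theta_j\sum_{i:\,|\epsilon_i|\in I_k}a_i\Big).
\]
By L\'evy's maximal inequality and $a_i^2\le a_i$, the conditional expectation of $\exp(2\lambda G_k)$ is at most $4\exp(2\lambda^2\sum_{|\epsilon_i|\in I_k}a_i)$ for $\lambda>0$. Take $\lambda=c_0\theta_j/2$. The $G_k$ are conditionally independent, so summing over $a$ yields
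\[
\E\exp\big(\lambda mT_j(h^*)\big)\le|\mathcal A_j|\,4^{K_j+1}\le\exp(C_1D_j).
\]
As $\lambda m=c_0D_j/(2\eta_j)$, we get for $x\ge1$
\[
\Pb\big(\Xi>2(C_1+x)/c_0\big)\le\sum_{j\ge0}\exp(-x2^{jp})\le C\exp(-x).
\]
Hence $\E\,\Xi\le C$.

A random variable $W\in[0,1]$ satisfies $\E\exp(-W)\le\exp(-\E W/2)$. Thus $\E\exp(mU_j/2)\le|\mathcal A_j|$, and Jensen's inequality gives $\E U_j\le CD_j/m\le C\eta_j$.

Finally, let $w_j>1$ and $E_j=\{x:\tau(x)\le Mw_j\}$. Then
\[
V_j\le P_n(X\notin E_j)+\max_{a\in\mathcal A_j}P_n\big[a\mathbf 1_{E_j}(1-4\xi_j)\big].
\]
By \textbf{(A5)}, the first term has expectation at most $\pi_j$. Given $X=x\in E_j$, the variable $1-4\xi_j(\epsilon)$ is at most $1$, and it equals $-3$ with probability at least $1/2$. By convexity, $\frac12(\exp(\lambda)+\exp(-3\lambda))\le1$ on $[0,1/2]$, since this holds at both endpoints. So $\E\exp(\frac m2P_n[a\mathbf 1_{E_j}(1-4\xi_j)])\le1$ for each $a$. The second term thus has expectation at most $CD_j/m\le C\pi_j$.

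\medskip
\noindent\textbf{Step 2: Proof of (\ref{stoch}) for weakly dependent observations.}
We use the following comparison.

\begin{lem}\label{transfer}
Assume \textbf{(A3)}, and let $q=\lceil(\log n)^{2/\gamma}\rceil$, $b\ge1$ and $\beta\in(0,1]$. Let $\kappa:\mathcal Z\to[0,1]^{d+1}$, and let $\mathcal F$ be a class of real functions on $[0,1]^{d+1}$ bounded by $bn^b$. Suppose that $\kappa$ and all $f\in\mathcal F$ are $\beta$-H\"older with constant $bn^b$. If $Z_1',\dots,Z_m'$ are i.i.d.\ copies of $Z_0$, then
\[
\E\sup_{f\in\mathcal F}P_n[f\circ\kappa]\le\E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^mf(\kappa(Z_i'))+C(b,\beta,d,\overline\alpha,c_*).
\]
\end{lem}

\begin{proof}
We first extend \textbf{(A3)} to H\"older functions. Let $g$ be bounded by $H\ge1$ and $\beta'$-H\"older with constant $H$. For $H'\ge H$, the function $\inf_{z'}\{g(z')+H'\|\cdot-z'\|\}$ is $H'$-Lipschitz, bounded by $H$, and within $H(2H/H')^{\beta'}$ of $g$. So, for two such functions, $k\le n$ and a gap of at least $q$, the covariance in \textbf{(A3)} is bounded in absolute value by
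\begin{equation}\label{cov}
\overline\alpha\,nH'^2\exp(-c_*(\log n)^2)+4H^2(2H/H')^{\beta'}.
\end{equation}
If $H$ is polynomial in $n$, taking for $H'$ a large power of $n$ makes (\ref{cov}) of order $O(n^{-l})$ for any prescribed $l$.

Let $\Phi(y_1,\dots,y_m)=\sup_f\frac1m\sum_if(y_i)$, $W_i=\kappa(Z_{iq})$ and $W_i'=\kappa(Z_i')$, with the $Z_i'$ independent of the process. The measure $P_n$ is the average of $q$ empirical measures over arithmetic progressions of step $q$. By stationarity, the left-hand side in the lemma is therefore at most $\E\Phi(W_1,\dots,W_m)$.

Set $\Phi_k(y_1,\dots,y_k)=\E\Phi(y_1,\dots,y_k,W'_{k+1},\dots,W'_m)$. Then
\[
\E\Phi(W)-\E\Phi(W')=\sum_{k=2}^m\big\{\E\Phi_k(W_1,\dots,W_{k-1},W_k)-\E\Phi_k(W_1,\dots,W_{k-1},W_k')\big\}.
\]
Interpolate $\Phi_k$ multilinearly in its last argument, on the grid of mesh $n^{-\lceil(b+1)/\beta\rceil}$. The error is at most $C/n$. The interpolant is $\sum_y\Phi_k(\,\cdot\,,y)\varphi_y$, where $y$ runs over the grid and $\varphi_y$ is the hat function at $y$. Up to $C/n$, the $k$-th difference thus equals
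\[
\sum_y\cov\big(\Phi_k(W_1,\dots,W_{k-1},y),\ \varphi_y(W_k)\big).
\]
There are polynomially many terms. As functions of the $Z_{iq}$, both arguments of each covariance are bounded and $\beta^2$-H\"older, with polynomial constants. By (\ref{cov}) the sum is at most $C/n$, and summing over $k$ proves the lemma.
\end{proof}

Each of $\Xi$, $U_j/\eta_j$ and $V_j/\pi_j$ has the form $\sup_fP_n[f\circ\kappa]$. Write $e=y-h^*(x)$. For the last two, take $\kappa(x,y)=(x,\zeta_j(e))$ and $\kappa(x,y)=(x,\xi_j(e))$. For $\Xi$, all scores are constant beyond $R=\max_jK_jv_j\le Cn$. So we take as last coordinate the value $e$ clipped to $[-R,R]$ and mapped affinely onto $[0,1]$.

The functions of $\mathcal C^s$ are uniformly $\min(s,1)$-H\"older. By (\ref{facts1}), the numbers $1/t_j$, $1/\eta_j$ and $1/\pi_j$ are at most polynomial in $n$. Hence Lemma \ref{transfer} applies with $\beta=\min(s,1)$ and with $b$ independent of $j$ and $\rho$. Together with Step 1, it gives (\ref{stoch}).

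\medskip
\noindent\textbf{Step 3: Localizing the error of the estimator.}
Choose $h_0\in\mathcal G(\delta_m)$ within $\delta_m$ of $h^*$. The scores are $(1/t_j)$-Lipschitz, so $T_j(h_0)\le T_j(h^*)+\eta_j$ by (\ref{facts2}). The definition (\ref{est}) then gives, for every $j$,
\begin{equation}\label{Sigma}
\Sigma_j:=T_j(\widehat h_n)+T_j(h^*)\le(2\,\Xi+1)\,\eta_j .
\end{equation}

Let $u=\widehat h_n-h^*$, so that $|u|\le2$. Fix $j$ and a sign $\iota\in\{-1,1\}$. There are $g,g'\in\mathcal N(t_j/16)$ within $3t_j/16$ of $\widehat h_n$ and within $t_j/16$ of $h^*$, respectively. Then $\|g-g'-u\|_\infty\le t_j/4$. The data-dependent weight $a=a_{j,\iota}=\Upsilon(\iota(g-g')/t_j)$ belongs to $\mathcal A_j$ and satisfies
\begin{equation}\label{sandwich}
\mathbf 1\{t_j<\iota u\le2t_j\}\le a\le\mathbf 1\{t_j/4\le\iota u\le3t_j\}.
\end{equation}
The residuals of $\widehat h_n$ and $h^*$ are $u(X)-\epsilon$ and $-\epsilon$. Since $\Gamma_j=-\Gamma_j$, it follows from (\ref{Tj}) that
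\begin{equation}\label{basic}
P_n\big[a\,\iota\{\chi(u-\epsilon)-\chi(-\epsilon)\}\big]\le\Sigma_j+2c_0\theta_jP_na\qquad\text{for all }\chi\in\Gamma_j .
\end{equation}
We apply (\ref{basic}) with two scores. The first bounds the mass of $a$, and the second bounds the curvature of the risk on its support.

\medskip
\noindent\textbf{Step 4: Bounding the mass of a level set.}
We claim that
\begin{equation}\label{mass}
\E[\theta_jP_na]\le C\eta_j .
\end{equation}
If $w_j\le1$, then $\theta_j=\eta_j$ and this is clear. Let $w_j>1$, so that $v_j=w_j$. The Huber score $\chi(e)=\max\{-1,\min(1,e/(3Mw_j))\}$ belongs to $\Gamma_j$. It is nondecreasing, and linear within distance $t_j/4$ of the support of $\xi_j$. So, when $\iota u\ge t_j/4$,
\[
\iota\{\chi(e+u)-\chi(e)\}\ge\frac{\theta_j}{12M}\,\xi_j(e)\qquad\text{for all }e .
\]
By the definition of $V_j$ and (\ref{basic}),
\[
\theta_jP_na\le\theta_jV_j+4\theta_jP_n[a\xi_j]\le\theta_jV_j+48M\Sigma_j+96Mc_0\,\theta_jP_na .
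\]
As $96Mc_0=1/2$, we get $\theta_jP_na\le2\theta_jV_j+96M\Sigma_j$. Now (\ref{stoch}) and (\ref{Sigma}) give (\ref{mass}).

\medskip
\noindent\textbf{Step 5: Bounding the excess risk on a level set.}
Write $t=t_j$, $v=v_j$, $K=K_j$ and $\overline\omega=\omega(v)$. Consider the smoothed derivative
\[
\phi(e)=\frac1{6t}\int_{-3t}^{3t}\rho'(e+y)\,dy .
\]
It is odd, nondecreasing and concave on $[A+3,\infty)$. Its increments over intervals of length $v$ are at most $\overline\omega$. Almost everywhere,
\[
0\le\phi'(e)=\frac{\rho'(e+3t)-\rho'(e-3t)}{6t}\le\frac{\overline\omega}{t}.
\]
Let $\iota u\ge t/4$. Integrating $\phi'$ between $e$ and $e+\iota t/4$ and using (\ref{Lambda}), we find
\begin{equation}\label{curv}
\iota\{\phi(e+u)-\phi(e)\}\ge\frac{\rho'(e+2t)-\rho'(e-2t)}{24}\ge\frac{\Lambda_{2t}(e)}{24t}=\frac{\overline\omega}{6}\,\zeta_j(e).
\end{equation}

Next we split $\phi$ into a Lipschitz part and a score. Let $\overline\phi$ interpolate $\phi$ linearly between the points $kv$, $|k|\le K$, and equal $\phi$ outside $[-Kv,Kv]$. On $[-Kv,Kv]$ its slopes lie in $[0,\overline\omega/v]$. The same holds outside this interval. Indeed, $(K-1)v\ge A+3$, so by concavity the slope of $\phi$ beyond $Kv$ is at most its mean slope on $[(K-1)v,Kv]$.

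Set $\chi=(\phi-\overline\phi)/(2\overline\omega)$. This function is odd and $(1/t)$-Lipschitz, and it vanishes at the points $kv$ and outside $[-Kv,Kv]$. On each interval $[(k-1)v,kv]$, both $\phi$ and $\overline\phi$ are nondecreasing with increment at most $\overline\omega$, so $\chi$ has variation at most $1$. Therefore $\chi\in\Gamma_j$.

Insert $\phi=\overline\phi+2\overline\omega\chi$ in (\ref{curv}) with $e=-\epsilon$. By (\ref{sandwich}), (\ref{basic}) and $t/v\le\theta_j$,
\[
\tfrac16P_n[a\zeta_j]\le\frac{3t}{v}P_na+2\big(\Sigma_j+2c_0\theta_jP_na\big)\le4\theta_jP_na+2\Sigma_j .
\]
Hence $P[a\zeta_j]\le U_j+48\theta_jP_na+24\Sigma_j$. From (\ref{stoch}), (\ref{Sigma}) and (\ref{mass}) we conclude that
\begin{equation}\label{level}
\E\,P[a_{j,\iota}\zeta_j]\le C\eta_j .
\end{equation}

\medskip
\noindent\textbf{Step 6: Expected excess risk bound.}
The sets $\{t_j<\iota u\le2t_j\}$ and $\{|u|\le t_J\}$ cover $[0,1]^d$. By (\ref{sandwich}) and the monotonicity of $\Lambda_u$ in $|u|$,
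\[
\mathcal E_\rho(\widehat h_n)\le t_J\,\omega(t_J)+\sum_{j=0}^J\sum_{\iota=\pm1}4t_j\,\omega(v_j)\,P[a_{j,\iota}\zeta_j].
\]
Since $\eta_J\ge D_J/m\ge2^{-p}$, the bound (\ref{level}) yields
\[
\E\big[\mathcal E_\rho(\widehat h_n)\big]\le C\sum_{j=0}^Jt_j\eta_j\,\omega(v_j).
\]
A term with $v_j=w_j$ equals $\Delta_m(\rho,w_j)$ by (\ref{facts2}). For the other terms, $t_j\le w_j<v_j=t_j^p\le1$. This forces $p<1$, $\pi_j=1$ and $t_j<m^{-1/(2+p)}$, and then $t_j\eta_j=t_j^{1-p/2}m^{-1/2}$. These terms therefore sum to at most
\[
C\,\omega(1)\,m^{-2/(2+p)}=C\Delta_m(\rho,1).
\]
This proves (\ref{mainbound}). Finally, $1$ and all the $w_j$ lie in $[n^{-s/d},n^{1/(r+2)}]$, and $\Delta_m(\rho,w)\le(n/m)\Delta_n(\rho,w)\le2q\Delta_n(\rho,w)$. As $J\le C\log n$, the last assertion follows. \qed

\subsection{Proof of Theorem \ref{lower}}

Fix $w\in[n^{-s/d},n^{1/(r+2)}]$ and write $\pi=\pi(w)$. Define $t$ by $n\pi t^{2+p}=w^2$. Then $t\le\min(1,w)$ and $\Delta_n(\rho,w)=\pi t^2\omega(w)/w$. It suffices to prove a lower bound of this order.

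\medskip
\noindent\textbf{Step 1: The error law.}
The increment $\rho'(e+w/2)-\rho'(e-w/2)$ is even in $e$. By concavity, it is nonincreasing for $e>A+w/2$. So it is at least $\omega(w)/2$ at some $e_0\in[0,A+1+w/2]$. Let $\epsilon^*$ have the law $\frac12N(e_0,w^2)+\frac12N(-e_0,w^2)$.

For $|z-e_0|\le w/2$ and $0<y\le w$, we have $\Pb(|\epsilon^*-z|\le y)\ge cy/w$. By (\ref{Lambda}) and Fubini's theorem, for $|u|\le w$,
\begin{equation}\label{quad}
\E\Lambda_u(\epsilon^*)=\frac12\int_0^{|u|}\!\!\int_\R\Pb(|\epsilon^*-z|\le y)\,d\rho'(z)\,dy\ge c\,\frac{\omega(w)}{w}\,u^2 .
\end{equation}

With probability $\pi$, let $X_0$ be uniform on $[0,1]^d$ and let $\epsilon_0$ be an independent copy of $\epsilon^*$. With probability $1-\pi$, let $X_0=0$ and $\epsilon_0=0$. Then \textbf{(A4)} holds. The median of $|\epsilon^*|$ is at most $e_0+w\le M\max(1,w)$. Hence $\Pb(\tau(X_0)>Mv)$ vanishes for $v\ge\max(1,w)$, and it is at most $\pi\le v^{-r}$ for $1\le v<w$. So \textbf{(A5)} holds. Moreover, $\E|\epsilon_0|^r=\pi\E|\epsilon^*|^r\le C(A,r)$.

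\medskip
\noindent\textbf{Step 2: Assouad's argument} (see \cite{tsybakov}).
Let $\varphi:\R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, and equal to $1$ on $[1/4,3/4]^d$. With $k=\lceil t^{-1/s}\rceil$, set
\begin{equation}\label{bumps}
h_{\varsigma}(x)=c_1k^{-s}\sum_{l\in\{0,\dots,k-1\}^d}\varsigma_l\,\varphi(kx-l),\qquad\varsigma_l\in\{-1,1\}.
\end{equation}
For a small $c_1=c_1(s,d)\le1/2$, all these functions belong to $\mathcal C^s$. Also $2^{-s}t\le k^{-s}\le t$.

The law of $\epsilon^*$ is a convolution with $N(0,w^2)$. So the Kullback--Leibler divergence between two of its translates at distance $y$ is at most $y^2/(2w^2)$. If $\varsigma$ and $\varsigma'$ differ only at $l$, the divergence between the two samples is thus at most
\[
n\pi k^{-d}\,\frac{(2c_1t)^2}{2w^2}\le2c_1^2\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $x$ satisfy $kx-l\in[1/4,3/4]^d$. Every real number is at distance at least $c_1k^{-s}$ from $h_\varsigma(x)$ or from $h_{\varsigma'}(x)$. The mean over these two models of the expected conditional excess risk at $x$ is therefore at least $\frac14\E\Lambda_{c_1k^{-s}}(\epsilon^*)$. Average over $\varsigma$, integrate over $x$ and sum over $l$. By (\ref{quad}),
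\[
\max_\varsigma\E_\varsigma\big[\mathcal E_\rho(\widetilde h_n)\big]\ge\frac{\pi}{2^{d+2}}\,\E\Lambda_{c_1k^{-s}}(\epsilon^*)\ge c\,\pi t^2\,\frac{\omega(w)}{w}.
\]
Taking the supremum over $w$ completes the proof. \qed

\subsection{Proof of Corollary \ref{rates}}

On each of the intervals $[n^{-s/d},1]$ and $[1,n^{1/(r+2)}]$, the function $\Delta_n(\rho,\cdot)$ is, up to constants, $n^{-2s/(2s+d)}$ times a power of $w$. Its values at the three endpoints are of order $n^{-\nu_0s/d}$, $n^{-2s/(2s+d)}$ and $n^{-1+\nu_1/(r+2)}$. This proves (\ref{exponent}).

If the middle exponent differs from the other two, neither power of $w$ is zero. By (\ref{wj}), the $w_j$ form a geometric sequence on each side of $1$. The right-hand side of (\ref{mainbound}) is then $O(m^{-\beta_\rho})$, and Theorem \ref{lower} gives the matching lower bound. \qed

\subsection{Proof of Theorem \ref{erm}}

Write $\mathcal H=\mathcal H_\sigma(L,N,B,F,S)$ and $\ell_n=(\log n)^{2b+1}$, and let $\mathcal R$ be the supremum in the statement.

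\medskip
\noindent\textbf{Step 1: Stochastic error.}
Let $k=\lfloor\min(N,n)\rfloor$ and $h^*=0$. Let $X_0$ be uniform on the points $x_l=(l/k,0,\dots,0)$, $1\le l\le k$. The error equals $0$ with probability $\varrho\le1/2$, and each of $\pm1/2$ with probability $(1-\varrho)/2$. By (\ref{excess}),
\begin{equation}\label{atom}
\mathcal E_{|\cdot|}(h)\ge\frac\varrho k\sum_{l=1}^k|h(x_l)| .
\end{equation}

Prescribe any values in $[-1/2,1/2]$ at the $x_l$, and the value $0$ at the origin. Their piecewise linear interpolant in the first coordinate $x^{(1)}$ is $\sum_{l=0}^{k-1}b_l\,\sigma(2x^{(1)}-2l/k)$ with $|b_l|\le k$, so it belongs to $\mathcal H$. Consequently, $\widetilde h_n$ minimizes the empirical risk separately at each observed point $x_l$. Its value there is a sample median for the absolute loss, and the sample mean for the other two losses.

Fix $l$, and let $n_l$ be the number of observations at $x_l$. We have $\Pb(1\le n_l\le4n/k)\ge1-\exp(-1)-1/4>1/3$. Condition on such a value of $n_l$. Let $n_+,n_-,n_0$ count the positive, negative and zero errors at $x_l$, and let $G=n_+-n_-$. Then $\E G^2\ge n_l/2$ and $\E G^4\le3n_l^2$. By the Paley--Zygmund inequality,
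\[
\Pb\big(|G|\ge\sqrt{n_l}/2\big)\ge1/48 .
\]
For the squared and Huber losses, take $\varrho=1/2$. On the above event, $|\widetilde h_n(x_l)|=|G|/(2n_l)\ge\frac18\sqrt{k/n}$.

For the absolute loss, take $\varrho=\sqrt{k/n}/400$. Markov's inequality gives $\Pb(n_0\ge\sqrt{n_l}/2)\le2\varrho\sqrt{n_l}\le1/100$. So $|G|>n_0$ with probability at least $1/100$. In that case the sample median is unique and equal to $\pm1/2$.

In all three cases, (\ref{atom}) gives
\begin{equation}\label{var}
\mathcal R\ge c\sqrt{\min(N/n,1)} .
\end{equation}

\medskip
\noindent\textbf{Step 2: Approximation error.}
Let $\epsilon_0=0$ and let $X_0$ be uniform on $[0,1]^d$. The excess absolute risk is then the $L_1$ distance to $h^*$. So, if $\mathcal R<\varepsilon$, every sup-norm $\varepsilon$-net of $\mathcal H$ is a $2\varepsilon$-net of $\mathcal C^s$ in $L_1$.

For small $\varepsilon$, the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, applied to the functions (\ref{bumps}) with $k\asymp\varepsilon^{-1/s}$, shows that such a net has log-cardinality at least $c\varepsilon^{-p}$. On the other hand, by \cite[Proposition 1]{ohn}, $\mathcal H$ has an $\varepsilon$-net of log-cardinality at most $2L(S+1)\log(L(N+1)B/\varepsilon)$.

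For $\varepsilon=c_2(N\ell_n)^{-1/p}$, these two bounds give $c\,c_2^{-p}\le C(1+\log(1/c_2))$. This is false for a small enough constant $c_2$. Hence
\begin{equation}\label{bias}
\mathcal R\ge c_2(N\ell_n)^{-s/d}.
\end{equation}

\medskip
\noindent\textbf{Step 3: Conclusion.}
If $N\ge n$, the result follows from (\ref{var}). Otherwise, the geometric mean of (\ref{var}) and (\ref{bias}), with weights $2s/(2s+d)$ and $d/(2s+d)$, gives $\mathcal R\ge c(n\ell_n)^{-s/(2s+d)}$. \qed

\begin{thebibliography}{99}\small
\bibitem{alquier} P. Alquier and W. Kengne. Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds. arXiv:2410.21702.
\bibitem{baraud} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207 (2017).
\bibitem{compton} S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
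\bibitem{davies} P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29 (2001).
\bibitem{ding} Y. Ding, R. Li and L. Xue. New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression. arXiv:2511.15841.
\bibitem{doukhan} P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Process. Appl.} 84 (1999).
\bibitem{dumbgen} L. D\"umbgen and R. B. Johns. Confidence bands for isotonic median curves using sign tests. \emph{J. Comput. Graph. Statist.} 13 (2004).
\bibitem{fan} J. Fan, Y. Gu and W.-X. Zhou. How do noise tails impact on deep ReLU networks? \emph{Ann. Statist.} 52 (2024).
\bibitem{omni} P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. arXiv:2109.05389.
\bibitem{omnireg} P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty and M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. arXiv:2401.14645.
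\bibitem{ockegna} W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309.
\bibitem{kw} W. Kengne and M. Wade. Robust deep learning from weakly dependent data. arXiv:2405.05081, May 2024.
\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{li} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\bibitem{liang} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT} (2015).
\bibitem{liu} J. Liu, H. Luo and L. J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.
\bibitem{padilla} O. H. Madrid Padilla, W. Tansey and Y. Chen. Quantile regression with ReLU networks: estimators and minimax rates. \emph{J. Mach. Learn. Res.} 23 (2022).
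\bibitem{ucal} Near-optimal regret in U-calibration for every proper loss. Preprint, arXiv:2612.25866.
\bibitem{ohn} I. Ohn and Y. Kim. Smooth function approximation by deep neural networks with general activation functions. \emph{Entropy} 21 (2019).
\bibitem{okoroafor} P. Okoroafor, R. Kleinberg and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205.
\bibitem{pensia} A. Pensia, V. Jog and P.-L. Loh. Estimating location parameters in sample-heterogeneous distributions. \emph{Inf. Inference} 11 (2022).
\bibitem{schuster} E. F. Schuster and J. A. Narvarte. A new nonparametric estimator of the center of a symmetric distribution. \emph{Ann. Statist.} 1 (1973).
\bibitem{shen} G. Shen, Y. Jiao, Y. Lin and J. Huang. Robust nonparametric regression with deep neural networks. arXiv:2107.10343.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
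\bibitem{yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22 (1994).
\end{thebibliography}

\end{document}
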